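# Communication-Efficient Estimation at the Effective Dimension, with Arbitrary Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CEASE algorithm of Fan, Guo and Wang computes a regularized estimator in dimension $p$ from $N$ samples, stored in groups of $n$. Its known contraction factor is $\kappa\sqrt{p\log N/n}$, where $\kappa$ is a condition number, and averaging squares this factor if the penalty has a Lipschitz Hessian. We improve both parts of that result. First, averaging asymptotically squares the factor for every convex penalty, outside a null set of linear perturbations that cannot be dropped. Second, $\kappa^2p\log N$ can be replaced by an effective dimension $D$ that governs the risk of the centralized estimator. In generalized linear models, a decreasing penalty schedule reaches statistical precision at rate $\sqrt{D/n}$ for any convex penalty, even when $p\gg N$. The same rate persists all the way to the exact optimum, and eventually improves to $D/n$ under averaging, in two settings: Gaussian linear regression with any convex penalty, and $\ell_1$-regularized generalized linear models with continuous covariates.

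## 1 Introduction

Regularization allows a parameter of dimension $p$ to be estimated from far fewer than $p$ observations. When $N$ observations are divided among $m$ machines, one hopes that the communication needed to compute the estimator also reflects its intrinsic complexity.

DANE (Shamir et al., 2014) and the surrogate likelihood method (Jordan et al., 2019) repeatedly minimize a local loss corrected by the global gradient. Fan, Guo and Wang (2023), henceforth FGW, analyze their regularized extension, CEASE. Suppose that the objective is $\rho$-strongly convex and that local and global Hessians differ by at most $\delta$ in operator norm. For small $\delta/\rho$, Theorem 3.1 of FGW gives a contraction factor of order $\delta/\rho$. Averaging improves it to $(\delta/\rho)^2$, provided that the penalized objective has a Lipschitz Hessian. In generalized linear models, their Theorem 4.1 uses the bound $\delta/\rho\lesssim\kappa\sqrt{p\log N/n}$, where $n=N/m$.

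Later work improved the dependence on large values of $\delta/\rho$ (Yuan and Li, 2020; Kovalev et al., 2022; Jiang et al., 2024). The resulting $O(\sqrt{\delta/\rho}\log(1/\epsilon))$ rounds match the lower bound of Arjevani and Shamir (2015) for span-type methods. These bounds still rely on the operator norm. Even in isotropic regression, they give a vanishing factor only when $n\gg p$, unless the penalty supplies strong convexity.

Particular penalties are better understood. For the $\ell_1$ penalty and an $s$-sparse target, the factor $s\sqrt{\log p/n}$ holds down to the statistical error (Wang et al., 2017; see also Jordan et al., 2019, and Tan et al., 2022). Liu et al. (2019) improve the dependence on $s$ for a nonconvex cardinality constraint. In the centralized setting, Agarwal et al. (2012) prove linear convergence up to a statistical tolerance, and Xiao and Zhang (2013) prove exact convergence for the Lasso.

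The closest work on general geometries is the iterative Hessian sketch of Pilanci and Wainwright (2016) for constrained least squares. It draws a fresh sketch at each step, and its rate depends on the Gaussian width of the tangent cone at the solution. That random cone must be studied case by case, and it is a half-space at any smooth boundary point. Related results cover ridge regression (Lacotte and Pilanci, 2020) and general penalties with sketches that embed the whole column space (Yang and Li, 2023).

This paper proves three results.

1. **Averaging needs no smoothness.** For every convex penalty and almost every linear perturbation of the loss, the asymptotic rate is at least as good as the one FGW obtain for smooth penalties (Theorem 3.2).
2. **An effective dimension replaces $p$.** In sub-Gaussian generalized linear models with any convex penalty, the factor $\sqrt{D/n}$ holds down to statistical precision (Theorem 4.1). For the Lasso, $D\asymp s\log(pN)$ suffices.
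3. **The rate persists to the exact optimum.** This holds for every convex penalty and every nonsingular covariance in Gaussian linear regression, and for $\ell_1$-regularized generalized linear models. With continuous covariates, averaging eventually gives the factor $D/n$ (Theorem 4.2).

The main technical step is Lemma A.1. It shows that, under Gaussian noise, the nearly flat directions of a convex penalized objective form a set of small Gaussian width, simultaneously at all scales.

Section 2 describes the algorithm. Sections 3 and 4 contain the deterministic and statistical results, and Section 5 discusses their limits. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The Gaussian width of $T$ is $\omega(T)=\mathbb E\sup_{u\in T}\langle\zeta,u\rangle$, where $\zeta$ is standard normal. Constants $C$ may change between lines and depend only on the constant $L$ of Assumption 4.1. We assume $N\ge3$.

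## 2 The CEASE algorithm

### 2.1 Problem setup

Machine $k\in\{1,\dots,m\}$ holds a convex loss $f_k\in C^2(\mathbb R^p)$. The penalty $g:\mathbb R^p\to(-\infty,\infty]$ is proper, closed and convex, so constraints are allowed. Put
$$f=\frac1m\sum_{k=1}^m f_k,\qquad h_k=f_k-f,\qquad \Phi=f+g.$$
Let $\hat\theta$ be a minimizer of $\Phi$. We measure optimization error by
$$\mathcal E(\theta)=\sqrt{2[\Phi(\theta)-\Phi(\hat\theta)]}.$$

### 2.2 CEASE with a decreasing penalty

**Algorithm 1.** Choose $\theta_0$, $\alpha\ge0$ and multipliers $\lambda_t\ge1$. For $t=0,1,\dots$:

1. Aggregate the local gradients to obtain $\nabla f(\theta_t)$.
2. On machine $k$, choose any
$$\theta_{t,k}\in\operatorname*{argmin}_\theta\Big\{f_k(\theta)+\lambda_{t+1}g(\theta)-\langle\nabla h_k(\theta_t),\theta\rangle+\frac\alpha2\|\theta-\theta_t\|^2\Big\}.$$
3. Set $\theta_{t+1}=\theta_{t,1}$ (*single version*) or $\theta_{t+1}=\frac1m\sum_k\theta_{t,k}$ (*averaged version*).

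With $\lambda_t\equiv1$, these are Algorithms 3 and 4 of FGW. They use one and two communication rounds per iteration, respectively. The multipliers serve only to bring a poor initial value near $\hat\theta$. This continuation idea is used for the Lasso by Xiao and Zhang (2013) and Wang et al. (2017).

## 3 Deterministic analysis

Throughout this section, $\lambda_t\equiv1$.

### 3.1 Contraction under restricted homogeneity

We compare Hessians relative to the growth of $\Phi$. Directions in which the penalty grows quickly then count for little.

**Assumption 3.1** (Restricted homogeneity). For some $r>0$, the set $\Theta_r=\{\theta:\mathcal E(\theta)\le r\}$ is bounded, and
$$|(\theta-\hat\theta)^\top\nabla^2h_k(\xi)(\theta'-\hat\theta)|\le\beta\,\mathcal E(\theta)\mathcal E(\theta')\qquad\text{for all }k\text{ and }\theta,\theta',\xi\in\Theta_r.$$

**Theorem 3.1.** *Let Assumption 3.1 hold with $\beta\le1/4$, and let $\alpha=0$ and $\theta_0\in\Theta_r$. Then all local problems have solutions, and both versions satisfy*
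$$\mathcal E(\theta_{t+1})\le\max_k\mathcal E(\theta_{t,k})\le\frac{2\beta}{1-\beta}\mathcal E(\theta_t).$$

For comparison, we recall the setting of FGW.

**Assumption 3.2** (FGW). The penalty is finite. On the ball $B(\hat\theta,R)$, $\Phi$ is $\rho$-strongly convex with $\rho>0$, each $f_k+g$ is $\rho_0$-strongly convex with $0\le\rho_0\le\rho$, and $\|\nabla^2h_k\|\le\delta$. Moreover, $\theta_0\in B(\hat\theta,R/2)$ and $[\delta/(\rho_0+\alpha)]^2<\rho/(\rho+2\alpha)$.

Here $\mathcal E(\theta)\ge\sqrt\rho\|\theta-\hat\theta\|$ on the ball, so Assumption 3.1 holds with $\beta=\delta/\rho$ and $r=\sqrt\rho R$. Section 4 shows that $\beta$ can be much smaller, and can be small without strong convexity.

### 3.2 Averaging without smoothness

Under Assumption 3.2, Theorem 3.1 of FGW states that $\|\theta_t-\hat\theta\|$ contracts by the factor
$$\frac{\gamma\sqrt{\rho^2+2\alpha\rho}+\alpha}{\rho+\alpha}<1,\qquad\gamma=\frac{\delta}{\rho_0+\alpha}.\tag{3.1}$$
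If $g\in C^2$ and $\nabla^2\Phi$ is Lipschitz, averaging replaces $\gamma$ by a sequence tending to
$$\gamma_*=\frac{\delta^2}{(\rho_0+\alpha)(\rho+\alpha)}.$$
We use differentiability of the solution map in place of smoothness of the objective.

**Definition 3.1.** $\Phi$ is *regular* if there is a symmetric $J\succeq0$ such that, as $w\to0$, the function $\Phi-\langle w,\cdot\rangle$ has minimizers and all of them equal $\hat\theta+Jw+o(\|w\|)$.

These minimizers form the subdifferential $\partial\Phi^*(w)$ of the convex conjugate. By Alexandrov's theorem, the subdifferential of a convex function has such an expansion at almost every interior point of its domain (Rockafellar and Wets, 1998, Chapter 13). Hence, **for every convex $g$**, the function $\Phi-\langle v,\cdot\rangle$ is regular for almost every $v$ for which it has bounded sublevel sets. Generic arguments of this kind are familiar in optimization; see Drusvyatskiy and Lewis (2011).

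**Theorem 3.2.** *Let $\Phi$ be regular, and consider the averaged version.*

*(a) Under the conditions of Theorem 3.1,*
$$\limsup_{t\to\infty}\|\theta_t-\hat\theta\|^{1/t}\le\frac{\beta^2}{1-\beta}.$$

*(b) Under Assumption 3.2,*
$$\limsup_{t\to\infty}\|\theta_t-\hat\theta\|^{1/t}\le\max\Big\{\gamma_*,\frac{\alpha}{\rho+\alpha}\Big\}.$$

With $a=\alpha/(\rho+\alpha)$, the limiting factor of FGW is $\gamma_*\sqrt{1-a^2}+a\ge\max\{\gamma_*,a\}$. Part (b) therefore gives at least their limiting rate, without their smoothness assumption.

Regularity cannot be dropped. Take $p=1$, $m=2$, $\alpha=0$, $g(\theta)=|\theta|$ and $f_{1,2}(\theta)=(1\pm\delta)\theta^2/2-\theta$, with $\delta$ small. Then $\hat\theta=0$. For $\theta_t\in(0,1]$, the local solutions are $\delta\theta_t/(1+\delta)$ and $0$, so the rate is of order $\delta$.

## 4 Statistical analysis

### 4.1 The effective dimension

Let $(x_i,y_i)$ be i.i.d. from a canonical generalized linear model, with conditional density proportional to $\exp\{y\,x^\top\theta^*-b(x^\top\theta^*)\}$. If machine $k$ holds the $n$ indices in $\mathcal I_k$, then
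$$f_k(\theta)=\frac1n\sum_{i\in\mathcal I_k}[b(x_i^\top\theta)-y_ix_i^\top\theta].$$
Let $F=\mathbb Ef$ and $\Sigma=\mathbb Ex_ix_i^\top\succ0$, and let $X$ be the $N\times p$ design matrix.

**Assumption 4.1.** We have $g(\theta^*)<\infty$. For some $L\ge1$ and $R_0\in(0,\infty]$,
$$\|\Sigma^{-1/2}x_i\|_{\psi_2}\le L,\qquad0\le b''\le L,\qquad\nabla^2F(\theta)\succeq\Sigma/L\ \text{ whenever }\|\theta-\theta^*\|_\Sigma\le R_0.$$

An intercept is allowed, and the condition number of $\Sigma$ is unrestricted. Linear regression has $R_0=\infty$. Logistic regression qualifies when $\|\theta^*\|_\Sigma$ and $R_0$ are bounded.

Write $G(u)=g(\theta^*+u)-g(\theta^*)$. For a constant $A=A(L)\ge1$ fixed in Appendix A.3, define
$$d=N\,\mathbb E\sup_u\Big\{\frac A{\sqrt N}\langle Z,u\rangle-\frac12\|u\|_\Sigma^2-G(u)\Big\},\qquad Z\sim\mathcal N(0,\Sigma).\tag{4.1}$$
Quantities of this type are standard in risk bounds for centralized estimators (Chatterjee, 2014; van de Geer and Wainwright, 2017). The subgradient inequality gives
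$$d\le\tfrac12\,\mathbb E\inf_{v\in\partial g(\theta^*)}\|AZ-\sqrt Nv\|_{\Sigma^{-1}}^2.$$
This yields the following examples.

- If $g=0$, then $d=A^2p/2$.
- If $g$ is the indicator of a convex set, then $d$ is at most $A^2/2$ times the statistical dimension of its whitened tangent cone at $\theta^*$.
- Let $g=\tau\|\cdot\|_1$, with $\tau$ a large constant multiple of $\sqrt{\log(pN)/N}$. If $\theta^*$ is $s$-sparse and $\Sigma$ has eigenvalues in $[1/L,L]$, then $d\lesssim s\log(pN)$.

### 4.2 Multi-step estimators

Fix any $D\ge d+\log N$, and put
$$\eta=D/n,\qquad r_*=A\sqrt{D/N}.$$
We run Algorithm 1 with $\alpha=0$ and the deterministic schedule
$$\lambda_t=\max\{1,\lambda_0q^t\},\qquad C_0\sqrt\eta\le q\le\tfrac12,\qquad1\le\lambda_0\le R_0/r_*,\tag{4.2}$$
where $C_0=C_0(L)$ is sufficiently large. In particular, $n$ must exceed a constant multiple of $D$. The schedule reaches $1$ at $t_0=\lceil\log\lambda_0/\log(1/q)\rceil$. The initial value may depend on the data, and must satisfy
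$$\|\theta_0-\theta^*\|_\Sigma\le\lambda_0r_*,\qquad g(\theta_0)-g(\theta^*)\le\lambda_0r_*^2.\tag{4.3}$$

**Theorem 4.1.** *Let Assumption 4.1, (4.2) and (4.3) hold. With probability at least $1-C(t_0+1)/N$, all the required minimizers exist, and both versions satisfy:*

*(a) $\|\hat\theta-\theta^*\|_\Sigma\le r_*$, and $\|\theta_t-\theta^*\|_\Sigma\le\max\{r_*,\,q^t\lambda_0r_*\}$ for all $t\ge0$;*

*(b) $\mathcal E(\theta_t)+\|\theta_t-\hat\theta\|_\Sigma\le C\eta^{1/4}r_*$ for all $t>t_0$.*

Taking $q=C_0\sqrt\eta$ gives the factor $O(\sqrt{D/n})$, with no condition relating $p$ to $n$ or $N$. For the Lasso, this is $O(\sqrt{s\log(pN)/n})$. When $\log N\lesssim\log p$, it improves on $s\sqrt{\log p/n}$ by a factor of $\sqrt s$.

### 4.3 Convergence to the exact optimum

Below the statistical error, convergence depends on the geometry of $g$ at the random point $\hat\theta$. The next theorem shows that $d$ controls this geometry as well. It covers two settings.

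**(i) Gaussian linear regression with any penalty.** Here $x_i\sim\mathcal N(0,\Sigma)$ and $y_i=x_i^\top\theta^*+\varepsilon_i$, with independent standard normal errors. Put $\|u\|_\circ=\|Xu\|/\sqrt N$.

**(ii) Generalized linear models with the $\ell_1$ penalty.** Here $|b'''|\le L$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $g=\tau\|\cdot\|_1$ with $\tau\ge C_0\sqrt{\log(pN)/N}$. Also $D\ge\log(pN)$. Put $\|u\|_\circ=\|u\|_\Sigma$.

**Theorem 4.2.** *Suppose the conditions of Theorem 4.1 hold, in setting (i) or (ii). With probability at least $1-C(t_0+1)/N$:*

*(a) for both versions and all $t>t_0$,*
$$\mathcal E(\theta_{t+1})\le C\sqrt{D/n}\;\mathcal E(\theta_t),\qquad\|\theta_t-\hat\theta\|_\circ\le C\mathcal E(\theta_t);$$

*(b) if $x_i$ has a Lebesgue density, as it always does in (i), the averaged version satisfies*
$$\limsup_{t\to\infty}\|\theta_t-\hat\theta\|_\circ^{1/t}\le CD/n.$$

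These are the two rates of Theorem 4.1(b) in FGW, with $D$ in place of $\kappa^2p\log N$. In setting (i), we require no smoothness, strong convexity or decomposability of $g$. If also $N\ge2p$, then $\|\cdot\|_\circ$ and $\|\cdot\|_\Sigma$ are equivalent with high probability.

Theorem 3.2(b) applies more widely. Responses enter $f$ only through the linear term $X^\top y/N$. If they have a conditional Lebesgue density and $X$ has full column rank, regularity holds almost surely on the event that Assumption 3.2 holds.

### 4.4 Guidance on practice

If zero minimizes $g$, one can take $\theta_0=0$ and any $\lambda_0$ in (4.2) with $\lambda_0\ge\|\theta^*\|_\Sigma/r_*$. The choice $q=1/2$ is admissible whenever any choice is. It affects only the first $t_0$ iterations, after which Theorem 4.2 gives the fast rate without tuning. Since the averaged version uses two rounds per iteration, its eventual benefit is to halve the number of local optimization stages.

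## 5 Discussions

The results have three limitations. First, the squared rate is asymptotic, and we do not bound the time at which it begins. Second, for a general penalty outside Gaussian linear regression, we prove the effective-dimension rate only to the tolerance in Theorem 4.1(b). Third, $d$ includes regularization bias, and it need not be small unless the penalty dominates the noise by the factor $A$. For a heavily over-regularized problem, the bound of FGW can be smaller.

## A Proofs

### A.1 Proof of Theorem 3.1

Let $\Psi$ be the local objective minus its value at $\hat\theta$. With $u=\theta-\hat\theta$,
$$\Psi(\theta)=\tfrac12\mathcal E(\theta)^2+[h_k(\theta)-h_k(\hat\theta)-\langle\nabla h_k(\hat\theta),u\rangle]-\langle\nabla h_k(\theta_t)-\nabla h_k(\hat\theta),u\rangle.$$
If $\theta,\theta_t\in\Theta_r$, Taylor's formula and Assumption 3.1 give
$$\Psi(\theta)\ge\tfrac{1-\beta}2\mathcal E(\theta)^2-\beta\,\mathcal E(\theta_t)\mathcal E(\theta).$$
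This is positive when $\mathcal E(\theta)=r$. By Lemma B.1, $\{\Psi\le0\}$ is a nonempty compact subset of $\Theta_r$. Minimizers therefore exist, and the last display bounds their error. Convexity of $\Phi$ handles the average, and induction finishes the proof. ∎

### A.2 Proof of Theorem 3.2

**Step 1: convergence.** We have $\theta_t\to\hat\theta$ and $\theta_{t,k}\to\hat\theta$. In (a), this follows from Theorem 3.1, compactness of $\Theta_r$, and uniqueness of a regular minimizer. In (b), the first limit follows from (3.1). For the second, $\theta_{t,k}$ minimizes a vanishing linear perturbation of
$$f_k+g-\langle\nabla h_k(\hat\theta),\cdot\rangle+\tfrac\alpha2\|\cdot-\hat\theta\|^2,$$
which is convex, and strongly convex near its minimizer $\hat\theta$.

**Step 2: matrix bounds.** Put
$$E_k=\nabla^2h_k(\hat\theta),\qquad B_k=J^{1/2}E_kJ^{1/2},\qquad U=I+\alpha J.$$
Note that $\sum_kB_k=0$. Let $\hat\theta+u(s)$ minimize $\Phi-\langle sw,\cdot\rangle$, so that $u(s)=sJw+o(s)$. The convex function
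$$s\mapsto\Phi^*(sw)-\Phi^*(0)-s\langle w,\hat\theta\rangle=s\langle w,u(s)\rangle-\tfrac12\mathcal E(\hat\theta+u(s))^2$$
has the subgradient $\langle w,u(s)\rangle=s\,w^\top Jw+o(s)$. Integrating gives
$$\mathcal E(\hat\theta+u(s))^2=s^2w^\top Jw+o(s^2).$$

In (a), apply Assumption 3.1 along two such curves and let $s\to0$. This gives $|w^\top JE_kJw'|\le\beta\|J^{1/2}w\|\|J^{1/2}w'\|$, so $\|B_k\|\le\beta$.

In (b), strong monotonicity of $\partial\Phi$ and $\partial(\Phi+h_k)$ along the curve gives $J\succeq\rho J^2$ and $J+JE_kJ\succeq\rho_0J^2$. Thus $J\preceq I/\rho$. Also, $U+B_k$ dominates $(\rho_0+\alpha)J$ on the range of $J$ and is the identity on its kernel. Consequently,
$$J^{1/2}(U+B_k)^{-1}J^{1/2}\preceq I/(\rho_0+\alpha).\tag{A.1}$$
In both cases, $U+B_k\succ0$.

**Step 3: linearization.** Let $v=\theta_t-\hat\theta$ and $u_k=\theta_{t,k}-\hat\theta$. By its optimality condition, $\theta_{t,k}$ minimizes $\Phi-\langle w_k,\cdot\rangle$, where
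$$w_k=\nabla h_k(\theta_t)-\nabla h_k(\theta_{t,k})+\alpha(v-u_k)=(E_k+\alpha I)(v-u_k)+o(\|v\|+\|u_k\|).$$
The matrix $V_k=I+J(E_k+\alpha I)$ has the same eigenvalues as $U+B_k$, so it is invertible. Regularity gives $V_ku_k=(V_k-I)v+o(\|v\|+\|u_k\|)$. Hence $u_k=O(\|v\|)$ and
$$\theta_{t+1}-\hat\theta=\Lambda v+o(\|v\|),\qquad\Lambda=I-\frac1m\sum_kV_k^{-1}.$$
Choose a vector norm in which the operator norm of $\Lambda$ is arbitrarily close to its spectral radius. It follows that this radius bounds the desired limsup.

**Step 4: the spectrum.** The range of $\Lambda$ lies in that of $J$. Moreover, $\Lambda J^{1/2}=J^{1/2}(I-Q)$, where $Q=\frac1m\sum_k(U+B_k)^{-1}$. The spectral radius of $\Lambda$ is therefore at most $\|I-Q\|$. As in the quadratic analysis of Shamir et al. (2014), the first-order terms cancel:
$$Q=U^{-1}+W,\qquad W=\frac1m\sum_kU^{-1}B_k(U+B_k)^{-1}B_kU^{-1}\succeq0.$$
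In (a), $U=I$ and $\|W\|\le\beta^2/(1-\beta)$. In (b), (A.1) and $J\preceq I/\rho$ give
$$W\preceq\frac{\delta^2}{\rho_0+\alpha}U^{-1}JU^{-1}\preceq\gamma_*I,\qquad0\preceq I-U^{-1}\preceq\frac\alpha{\rho+\alpha}I.$$
Thus the eigenvalues of $I-Q$ lie in $[-\gamma_*,\alpha/(\rho+\alpha)]$. ∎

### A.3 Proof of Theorem 4.1

We localize in both the norm and the penalty, in the manner of Lecué and Mendelson (2018).

**Step 1: geometry.** For $\lambda\ge1$, let
$$K_\lambda=\{u:\|u\|_\Sigma\le\lambda r_*,\ G(u)\le\lambda r_*^2\},\qquad K=K_1.$$
These sets are compact and convex, contain zero, and satisfy $K_\lambda\subseteq\lambda K$. Restrict the supremum in (4.1) to $K$ and use $d/N\le r_*^2/A^2$. This gives
$$\omega(\Sigma^{1/2}K/r_*)\le\tfrac52\sqrt D.$$
Evaluating (4.1) at a fixed $u$ gives $-G(u)\le d/N+\|u\|_\Sigma^2/2$. By convexity,
$$G(u)\ge A\lambda\,G\Big(\frac u{A\lambda}\Big)\ge-\frac{3\lambda r_*^2}{2A}\qquad\text{if }\|u\|_\Sigma\le\lambda r_*.\tag{A.2}$$

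**Step 2: concentration.** Define
$$\Delta_k(v)=\nabla(f_k-F)(\theta^*+v)-\nabla(f_k-F)(\theta^*),\qquad\bar\Delta=\frac1m\sum_k\Delta_k.$$
Then $\langle\Delta_k(v),u\rangle$ is a centered empirical mean of $[b'(x^\top(\theta^*+v))-b'(x^\top\theta^*)]\,x^\top u$, and $b'$ is $L$-Lipschitz. The error $y-b'(x^\top\theta^*)$ has conditional moment generating function at most $e^{Ls^2/2}$, so it is sub-Gaussian.

Apply Lemma B.2 and a union bound, using $me^{-2D}\le1/N$. With probability at least $1-2(t_0+1)/N$, for all $k$ and $t$,
$$\sup_{v\in\lambda_tK,\,u\in K}|\langle\Delta_k(v),u\rangle|\le C_1\sqrt\eta\,\lambda_tr_*^2,\qquad\sup_{u\in K}|\langle\nabla f(\theta^*),u\rangle|\le\frac{C_1r_*^2}A.\tag{A.3}$$
Here $C_1$ depends on $L$ but not on $A$. We work on this event. Fix $A$, and then take $C_0$ large enough, so that
$$\frac{3C_1+3/2}A+\frac{3C_1}{C_0}\le\frac1{4L}.$$

**Step 3: localization.** Suppose $v=\theta_t-\theta^*\in K_{\lambda_t}$, and write $\lambda=\lambda_{t+1}\ge q\lambda_t$. The local objective at $\theta^*+u$, minus its value at $\theta^*$, is
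$$\Psi(u)=[f_k(\theta^*+u)-f_k(\theta^*)-\langle\nabla f_k(\theta^*),u\rangle]+\langle\nabla f(\theta^*)-\Delta_k(v)+\bar\Delta(v),u\rangle+\lambda G(u).$$
The bracket equals its population counterpart plus $\int_0^1\langle\Delta_k(su),u\rangle\,ds$. For $u\in K_\lambda$, (4.2) and (A.3) therefore give
$$\Psi(u)\ge\frac{\|u\|_\Sigma^2}{2L}+\lambda G(u)-\Big(\frac{C_1}A+\frac{3C_1}{C_0}\Big)\lambda^2r_*^2.$$
If either inequality defining $K_\lambda$ is an equality, this is at least $\lambda^2r_*^2/(4L)$, using (A.2) in the first case. By Lemma B.1, minimizers exist and lie in $K_\lambda$. So does their average. Induction from (4.3) gives $\theta_t-\theta^*\in K_{\lambda_t}$ for all $t$.

For $|c|\le3$, the same argument applies to
$$\Psi_c(u)=[f(\theta^*+u)-f(\theta^*)-\langle\nabla f(\theta^*),u\rangle]+c\langle\nabla f(\theta^*),u\rangle+G(u).$$
Since the bracket is nonnegative, it yields
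$$\{\Psi_c\le r_*^2/(8L)\}\subseteq K,\qquad\min\Psi_c\ge-r_*^2.\tag{A.4}$$
As $\Psi_1(u)=\Phi(\theta^*+u)-\Phi(\theta^*)$, part (a) follows.

**Step 4: optimization error.** For $t\ge t_0$, (A.3) gives $|\Psi-\Psi_1|\le4C_1\sqrt\eta\,r_*^2$ on $K$. Hence $\Phi(\theta_{t+1})-\Phi(\hat\theta)\le8C_1\sqrt\eta\,r_*^2$.

On $K$, the function $\Psi_1$ is also within $C_1\sqrt\eta\,r_*^2$ of a function that is $L^{-1}$-strongly convex in $\|\cdot\|_\Sigma$. Comparing $\hat\theta$ with the midpoint of $\hat\theta$ and $\theta_{t+1}$ gives
$$\|\theta_{t+1}-\hat\theta\|_\Sigma^2/(8L)\le6C_1\sqrt\eta\,r_*^2.$$
This proves (b). ∎

### A.4 Proof of Theorem 4.2 in setting (i)

Let $H$ be a proper closed convex function on $\mathbb R^N$ with $H(0)\le0$. Define
$$M(z)=\max_a\{\langle z,a\rangle-\tfrac12\|a\|^2-H(a)\},$$
and let $\mu(z)$ be the maximizer. Define $\mathcal E_z(a)\ge0$ by
$$\tfrac12\mathcal E_z(a)^2=M(z)-\langle z,a\rangle+\tfrac12\|a\|^2+H(a).$$
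Strong concavity gives $\mathcal E_z(a)\ge\|a-\mu(z)\|$. For $S\ge1$, the set
$$T_z=\{0\}\cup\Big\{\frac{a-\mu(z)}{\mathcal E_z(a)}:0<\mathcal E_z(a)\le\sqrt S\Big\}$$
thus lies in the unit ball.

**Lemma A.1** (Width at all scales). *If $z$ is standard normal, then*
$$\mathbb P\big(\omega(T_z)>5\sqrt S\big)\le2e^{-S}+8\,\mathbb P(M(3z)>S).$$

The proof combines the Gaussian rotation of Maurey and Pisier (see Pisier, 1986) with a maximal inequality, which avoids a union bound over scales. Its first step is related to the concentration of degrees of freedom studied by Bellec and Zhang (2021).

*Proof.* The function $M$ is convex, and its gradient is the proximal map $\mu$. This map is 1-Lipschitz. Its Jacobian $J(z)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. The inequality $\mathcal E_z(0)\ge\|\mu(z)\|$ gives $M(z)\ge\|\mu(z)\|^2/2\ge0$.

**Step 1: an exponential moment.** The map $z\mapsto z+\mu(z)$ is Lipschitz and injective. Changing variables in the Gaussian integral gives
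$$\mathbb E\big[\det(I+J(z))\exp\{-\langle z,\mu(z)\rangle-\|\mu(z)\|^2/2\}\big]\le1.$$
By convexity,
$$\langle z,\mu(z)\rangle+\|\mu(z)\|^2/2\le\langle z,\mu(z)\rangle+M(z)\le M(2z).$$
Let $\zeta$ be an independent standard normal vector. Then $\mathbb E_\zeta e^{\zeta^\top J\zeta/4}=\det(I-J/2)^{-1/2}\le\det(I+J)$. Consequently,
$$Y(z,\zeta)=\exp\{\tfrac14\zeta^\top J(z)\zeta-M(2z)\}\qquad\text{satisfies}\qquad\mathbb EY\le1.$$

**Step 2: a maximal inequality.** The flow
$$z_s=z\cos s+\zeta\sin s,\qquad\zeta_s=\zeta\cos s-z\sin s$$
preserves the law of $(z,\zeta)$. For such a flow and any $Y\ge0$, the maximal ergodic inequality (Wiener, 1939) states that
$$\mathbb P\Big(\sup_{t>0}\frac1t\int_0^tY(z_s,\zeta_s)\,ds>c\Big)\le\frac{\mathbb EY}c.$$
Let $\Omega$ be the event that this supremum is at most $e^S$ and that $M(\pm3z),M(\pm3\zeta)\le S$. Then
$$\mathbb P(\Omega^c)\le e^{-S}+4\,\mathbb P(M(3z)>S).$$

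**Step 3: a quadratic upper bound.** Work on $\Omega$. The convex function $\varphi(c_1,c_2)=M(c_1z+c_2\zeta)$ takes values in $[0,S]$ on $\{|c_1|+|c_2|\le3\}$. This set contains the disk of radius 2. Hence $\|\nabla\varphi\|\le2S$ on the disk of radius $3/2$. In particular,
$$M(2z_s)\le S,\qquad|\langle\mu(z_s),z_s\rangle|\le2S.$$
Jensen's inequality gives $t^{-1}\int_0^t\log Y(z_s,\zeta_s)\,ds\le S$. Therefore
$$\int_0^t\zeta_s^\top J(z_s)\zeta_s\,ds\le8St\qquad\text{for every }t>0.$$
The function $s\mapsto M(z_s)$ has the Lipschitz derivative $\langle\mu(z_s),\zeta_s\rangle$. By Fubini's theorem, almost surely $\mu$ is differentiable at $z_s$ for almost every $s$, and there
$$\frac{d^2}{ds^2}M(z_s)=\zeta_s^\top J(z_s)\zeta_s-\langle\mu(z_s),z_s\rangle.$$
Integrating twice gives $M(z_t)\le M(z)+t\langle\mu(z),\zeta\rangle+5St^2$. Since $\|(1,t)-(\cos t,\sin t)\|\le t^2/2$, the gradient bound on $\varphi$ implies
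$$M(z+t\zeta)\le M(z)+t\langle\mu(z),\zeta\rangle+6St^2,\qquad0<t\le1.\tag{A.5}$$

**Step 4: duality.** For every $a$, the definition of $M$ gives $M(z+t\zeta)\ge M(z)-\mathcal E_z(a)^2/2+t\langle\zeta,a\rangle$. Combined with (A.5), this yields
$$\langle\zeta,a-\mu(z)\rangle\le\frac{\mathcal E_z(a)^2}{2t}+6St.$$
Taking $t=\mathcal E_z(a)/\sqrt{12S}$ shows that $\sup_{u\in T_z}\langle\zeta,u\rangle\le\sqrt{12S}$ on $\Omega$.

By Markov's inequality, $\mathbb P(\Omega\mid z)\ge1/2$ outside a set of probability at most $2\mathbb P(\Omega^c)$. The supremum is 1-Lipschitz in $\zeta$, so its conditional variance is at most 1. For such $z$, Chebyshev's inequality bounds its conditional mean by $\sqrt{12S}+\sqrt2\le5\sqrt S$. ∎

We now prove the theorem.

**Reduction to fitted values.** Call $X$ *good* if $u\mapsto\|Xu\|^2/2+NG(u)$ has bounded sublevel sets. This holds on the event (A.3), by (A.4) with $c=0$. For good $X$, put
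$$H(a)=\inf\{NG(u):Xu=a\}.$$
By compactness, the infimum is attained unless it is $+\infty$, and $H$ is proper, closed and convex. Also $H(0)\le0$.

Let $\Pi_k$ be the coordinate projection onto $\mathcal I_k$. In the variable $a=X(\theta-\theta^*)$, the iterates follow Algorithm 1 with penalty $H$ and losses
$$\tilde f_k(a)=\frac m2\|\Pi_k(\varepsilon-a)\|^2.$$
The average loss is $\|\varepsilon-a\|^2/2$. This fitted-value problem has minimizer $\mu(\varepsilon)$, error function $\mathcal E_\varepsilon$ and Hessian differences $m\Pi_k-I$. Moreover,
$$\|X(\theta-\hat\theta)\|\le\mathcal E_\varepsilon(X(\theta-\theta^*))\le\sqrt N\,\mathcal E(\theta).\tag{A.6}$$

**Width.** Take $S=Nr_*^2=A^2D$. By (A.4), $M(3\varepsilon)=-N\min\Psi_3\le S$ on the event (A.3). Apply Lemma A.1 conditionally on each good $X$, and integrate over $X$. With probability at least $1-C(t_0+1)/N$, the design is good and $\omega(T_\varepsilon)\le5A\sqrt D$.

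**Homogeneity.** The set $T_\varepsilon$ depends on every machine's data. To handle this dependence, let $O$ be an independent Haar orthogonal $N\times N$ matrix. Replacing $(X,\varepsilon)$ by $(OX,O\varepsilon)$ preserves the law of the data and the goodness of $X$. It replaces $T_\varepsilon$ by $OT_\varepsilon$, which has the same width.

Given $(X,\varepsilon)$, each $O^\top\Pi_kO$ is a uniformly random projection of rank $n$. Lemma B.3 and a union bound therefore give
$$\max_k\sup_{u,v\in T_\varepsilon}|u^\top(m\Pi_k-I)v|\le C\sqrt\eta,$$
apart from an additional failure probability of at most $1/N$.

Thus the fitted-value problem satisfies Assumption 3.1 with $\beta=C\sqrt\eta$ and $r=\sqrt S$. By (A.6), the original problem satisfies it with the same $\beta$ and $r=r_*$.

**Conclusion.** For large $C_0$, we have $\beta\le1/4$, and Theorem 4.1(b) gives $\mathcal E(\theta_{t_0+1})\le r_*$. Theorem 3.1 and (A.6) prove (a).

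Subtracting $\langle w,\cdot\rangle$ from the fitted-value objective moves its minimizer to $\mu(\varepsilon+w)$. Given $X$, the map $\mu$ is differentiable at $\varepsilon$ almost surely. That problem is therefore regular, and Theorem 3.2(a) proves (b). ∎

### A.5 Proof of Theorem 4.2 in setting (ii)

**Step 1: a uniform Hessian bound.** Put $\bar s=\lfloor64L^3r_*^2/\tau^2\rfloor+1$ and
$$T=(K/r_*)\cup\{u:\|u\|_\Sigma\le1,\ \|u\|_1\le3\sqrt{L\bar s}\}.$$
Since $\bar s\log(2p)\le CD$, we have $\omega(\Sigma^{1/2}T)\le C\sqrt D$.

The function $\chi(t)=|t|\min\{1,r_*|t|\}^{1/2}$ is $\frac32$-Lipschitz. On $T$, it satisfies $\mathbb E\chi(x^\top u)^2\le Cr_*\le C\sqrt\eta$. Let $\mathbb E_k$ denote the empirical mean on machine $k$. By Lemma B.2, with probability at least $1-C/N$, for all $k$ and $u,v\in T$,
$$\mathbb E_k(x^\top u)^2\le2,\qquad\mathbb E_k\chi(x^\top u)^2\le C\sqrt\eta,\qquad|u^\top\nabla^2(f_k-F)(\theta^*)v|\le C\sqrt\eta.$$
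Bernstein's inequality gives $\|\nabla f(\theta^*)\|_\infty\le\tau/2$ with probability at least $1-C/N$. We work on these events and (A.3).

We have $|b''(t)-b''(t')|\le L\min\{1,|t-t'|\}$ and
$$\min\{1,r_*|t_1|\}\,|t_2t_3|\le\chi(t_1)^2+\chi(t_2)^2+\chi(t_3)^2.$$
It follows that
$$|u^\top[\nabla^2f_k(\xi)-\nabla^2F(\theta^*)]v|\le C\sqrt\eta\qquad\text{for }u,v\in T,\ \xi\in\theta^*+K.\tag{A.7}$$

**Step 2: nearly active coordinates.** The set $\mathcal A=\{j:|\nabla_jf(\hat\theta)|>3\tau/4\}$ has fewer than $\bar s$ elements. Otherwise, choose $\bar s$ of them, and let $u$ have entries $\operatorname{sign}(\nabla_jf(\hat\theta))/\sqrt{L\bar s}$ there and zero elsewhere. Then $u\in T$, and the Cauchy–Schwarz inequality gives
$$\frac\tau4\sqrt{\bar s/L}\le\langle\nabla f(\hat\theta)-\nabla f(\theta^*),u\rangle\le2Lr_*.$$
This contradicts the choice of $\bar s$.

**Step 3: homogeneity.** Let $r=r_*/(2\sqrt L)$, so that $\Theta_r\subseteq\theta^*+K$ by (A.4). For $\theta=\hat\theta+u\in\Theta_r$ with $u\ne0$, put
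$$\mathcal D=g(\theta)-g(\hat\theta)+\langle\nabla f(\hat\theta),u\rangle,\qquad\nu^2=\|u\|_\Sigma^2+\mathcal D.$$
The optimality conditions give $\mathcal D\ge\tau\|u_{\mathcal A^c}\|_1/4$, and convexity gives $\mathcal D\le\mathcal E(\theta)^2/2$. Hence $\nu\le3r_*$ and
$$\|u\|_1\le\sqrt{L\bar s}\,\nu+4\nu^2/\tau\le3\sqrt{L\bar s}\,\nu.$$
Thus $u/\nu\in T$. For large $C_0$, Taylor's formula and (A.7) yield
$$\tfrac12\mathcal E(\theta)^2\ge\mathcal D+\frac{\|u\|_\Sigma^2}{2L}-C\sqrt\eta\,\nu^2\ge\frac{\nu^2}{4L}.$$
Together with (A.7), this verifies Assumption 3.1 with $\beta=C\sqrt\eta$. It also gives $\|u\|_\Sigma\le C\mathcal E(\theta)$. Theorems 4.1(b) and 3.1 now prove (a).

**Step 4: regularity.** Suppose that $\hat\theta_j=0$ and $|\nabla_jf(\hat\theta)|=\tau$. Then $\hat\theta$ also solves the problem with column $j$ deleted.

The residual vector $\hat\varepsilon=(y_i-b'(x_i^\top\hat\theta))_i$ is the same at all solutions of that problem, because each convex summand is affine along a segment of solutions. It is therefore determined by $(X_{-j},y)$. Given these variables, the column $X_j$ has a density, so $|X_j^\top\hat\varepsilon|=N\tau$ has probability zero.

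Almost surely, then, $|\nabla_jf(\hat\theta)|<\tau$ off the support of $\hat\theta$. On the support, the Hessian is positive definite by Step 2 and (A.7). The implicit function theorem shows that small linear perturbations have a unique minimizer with the same signs. Its derivative is the inverse of this Hessian block, padded with zeros. Hence $\Phi$ is regular, and Theorem 3.2(a) proves (b). ∎

## B Technical lemmas

**Lemma B.1.** *Let $\Psi$ be convex, and let $\mathcal K=\{u:\phi_j(u)\le c_j\text{ for all }j\}$, for finitely many closed convex functions $\phi_j$ that are finite on $\operatorname{dom}\Psi$. Suppose that $\Psi(u_0)\le c$ at a point where all these inequalities are strict. If $\Psi>c$ at every point of $\mathcal K$ where one is an equality, then $\{\Psi\le c\}\subseteq\mathcal K$.*

*Proof.* Suppose $\Psi(u)\le c$ and $u\notin\mathcal K$. Then $\Psi\le c$ on $[u_0,u]$. A closed convex function is continuous on any segment in its domain, so this segment contains a point of $\mathcal K$ where an equality holds. This is a contradiction. ∎

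**Lemma B.2.** *Let $T$ lie in the unit ball, with $\omega(T)\le c\sqrt D$ and $1\le D\le n$. Suppose each of two function families $(\phi_u)_{u\in T}$ and $(\phi'_u)_{u\in T}$ has $\psi_2$ norms at most $c$ and $\psi_2$ increments at most $c\|u-v\|$. If $\mathbb E_n$ is the mean over $n$ i.i.d. samples, then*
$$\Big\|\sup_{u,v\in T}|(\mathbb E_n-\mathbb E)\phi_u\phi'_v|\Big\|_{L^{2D}}\le C(c)\sqrt{D/n}.$$
*In particular, the supremum is at most $eC(c)\sqrt{D/n}$ with probability at least $1-e^{-2D}$.*

*Proof.* Consider a class with $\psi_2$ radius $\sigma$ and Talagrand functional $\gamma_2$ in the $\psi_2$ metric. Theorem 5.5 of Dirksen (2015) gives, for $\ell\ge1$,
$$\Big\|\sup_\phi|(\mathbb E_n-\mathbb E)\phi^2|\Big\|_{L^\ell}\lesssim\frac{\gamma_2^2}n+\frac{\sigma\gamma_2}{\sqrt n}+\sigma^2\Big(\sqrt{\frac\ell n}+\frac\ell n\Big).$$
Apply this with $\ell=2D$ to the classes $\{\phi_u\pm\phi'_v\}$. The majorizing measure theorem (Talagrand, 2014) gives $\gamma_2\lesssim c\,\omega(T)$. Polarization and Markov's inequality complete the proof. ∎

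**Lemma B.3.** *Let $T\subset\mathbb R^N$ and $D$ be as in Lemma B.2, and let $\Pi$ be a uniformly random orthogonal projection of rank $n=N/m$. With probability at least $1-e^{-2D}$,*
$$\sup_{u,v\in T}|u^\top(m\Pi-I)v|\le C(c)\sqrt{D/n}.$$

*Proof.* Realize $\Pi$ as the projection onto the row space of an $n\times N$ standard Gaussian matrix $\Gamma$. Rotation invariance and $\mathbb E\operatorname{tr}\Gamma^\top\Gamma=nN$ give $\mathbb E[\Gamma^\top\Gamma/n\mid\Pi]=m\Pi$. By conditional Jensen, the $L^{2D}$ norm of the supremum is at most the corresponding norm with $\Gamma^\top\Gamma/n$ in place of $m\Pi$. Apply Lemma B.2 and Markov's inequality. ∎

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.

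Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.* 20.

Drusvyatskiy, D. and Lewis, A. S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139.

Fan, J., Guo, Y. and Wang, K. (2023). Communication-efficient accurate statistical estimation. *J. Amer. Statist. Assoc.* 118. arXiv:1906.04870.

Jiang, X., Rodomanov, A. and Stich, S. U. (2024). Stabilized proximal-point methods for federated optimization. *NeurIPS*.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A. and Scutari, G. (2022). Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*.

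Lacotte, J. and Pilanci, M. (2020). Effective dimension adaptive sketching methods for faster regularized least-squares optimization. arXiv:2006.05874.

Lecué, G. and Mendelson, S. (2018). Regularization and the small-ball method I: sparse recovery. *Ann. Statist.* 46.

Liu, B., Yuan, X.-T., Wang, L., Liu, Q., Huang, J. and Metaxas, D. (2019). Distributed inexact Newton-type pursuit for non-convex sparse learning. *AISTATS*.

Pilanci, M. and Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *J. Mach. Learn. Res.* 17.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

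Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tan, K. M., Battey, H. and Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *J. Mach. Learn. Res.* 23.

van de Geer, S. and Wainwright, M. J. (2017). On concentration for (regularized) empirical risk minimization. *Sankhyā A* 79.

Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. *ICML*.

Wiener, N. (1939). The ergodic theorem. *Duke Math. J.* 5.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.

Yang, Y. and Li, P. (2023). Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806.

Yuan, X.-T. and Li, P. (2020). On convergence of distributed approximate Newton methods: globalization, sharper bounds and beyond. *J. Mach. Learn. Res.* 21.
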